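# DRIFT ESTIMATION FOR FRACTIONAL STOCHASTIC EQUATIONS AT A FIXED TIME STEP, WITHOUT ERGODICITY

Claude

*Autonomous unpublished manuscript*

We study a scalar equation driven by additive fractional Brownian motion with known Hurst parameter $H\in(0,1)$, when one trajectory is observed $n$ times at a fixed step. No ergodicity is assumed. We prove that two bounded Lipschitz drifts which differ on average at the observed points can be told apart with error probability $O(\exp(-cn^{\min(1,2-2H)}))$. Given a bound on its size and slope, such a drift can then be estimated consistently along any trajectory of sublinear growth, with no parametric model. For parameters entering linearly and ranging over a compact set, we prove strong consistency of the exact maximum likelihood estimator in two cases: bounded, uniformly nondegenerate Lipschitz drifts, and one-parameter Lipschitz drifts of exactly linear growth. The Riemann sum estimator previously proposed for this problem is shown to be inconsistent in general.

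**1. Introduction.** Equations driven by fractional Brownian motion (fBm) are used when the noise acting on a system has memory. Their trajectories are often recorded at a rate which the statistician cannot choose, so that more data means a longer record rather than a finer one. We consider the scalar equation

$$X_t=\int_0^t b(X_s)\,ds+B_t,\tag{1}$$

where $B$ is a standard fBm with known Hurst parameter $H\in(0,1)$. We ask whether the drift can be recovered from $X_\Delta,\dots,X_{n\Delta}$ when $\Delta$ is fixed.

For $H=1/2$ the samples form a Markov chain, and one can work with its transition operator. See [3] for parametric and [4, 14] for nonparametric results in ergodic settings.

For $H\ne1/2$ this tool is missing. Tudor and Viens [20], extending the linear theory of [8], studied the maximum likelihood estimator (MLE) for drifts $\theta b$, with no restriction on the sign of $\theta$ and hence with no ergodicity. They sought an estimator which remains consistent at a fixed step, and proposed a Riemann sum version of the continuous-time MLE. Later work on discretely observed nonlinear equations either lets the step tend to zero [12, 13, 18], or keeps it fixed and assumes a dissipative drift [6, 17]. In the last two papers, identifiability from the stationary law is a hypothesis, verified for Ornstein–Uhlenbeck drifts and small perturbations of them. Likelihood-based computation is treated in [2], and [1] is a recent survey. To our knowledge, the nonlinear fixed-step problem has remained unsolved without ergodicity.

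Our results hold for every $H\in(0,1)$ and every $\Delta>0$.

- The law of the samples determines any bounded Lipschitz drift (Theorem 1). Two such drifts which differ on average at the observed points are separated by tests with stretched exponential errors, uniformly under a common bound on size and slope (Theorem 2).
- Given that bound, one nonparametric estimator is consistent in empirical $L^1$ distance for all these drifts, on the event that $X_{n\Delta}=o(n)$ (Theorem 3).
- For linear combinations of bounded Lipschitz functions, with coefficients in a compact set, the exact MLE based on the samples is always consistent in that distance. The parameter itself is consistently estimated under a nondegeneracy condition which allows periodic and disordered drifts (Theorem 4).
- For drifts $\theta b$, with $\theta$ in a compact set, $b$ Lipschitz and $\liminf_{|x|\to\infty}|b(x)/x|>0$, the exact MLE is strongly consistent (Theorem 5). This covers both nonlinear classes of [20], in the stable and in the explosive regime.

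We also show by an example that the Riemann sum estimator of [20] is inconsistent (Proposition 2). This contradicts Theorem 4 of that paper and disproves the conjecture which follows it.

We obtain no rates of estimation, and our nonparametric estimator is an existence result rather than a practical algorithm. We do not treat other unbounded drifts, nor recovery of the parameter when the drift dies out along the path.

The main idea is to use the memory of the noise. A rare pattern in the past samples certifies that the noise is about to push the solution smoothly, at a high speed $v$ and for a long time. The solution then spends a time close to $dx/(v+b(x))$ in $dx$. During its long approach it loses all relation to the sampling clock, so this occupation time is visible in the samples. The splitting of fBm into memory and innovation is used as in Hairer [5]. The loss of the clock is a non-Markovian analogue of the zero–two law of Ornstein and Sucheston [16]. The passage from convex sets of laws to tests and estimators follows Le Cam [9], and the control of the MLE is in the spirit of Ibragimov and Has'minskii [7].

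Section 2 collects preliminaries. Section 3 proves identifiability, and Section 4 constructs the tests and the nonparametric estimator. Section 5 treats the MLE for bounded drifts, and Section 6 the case of linear growth. Three technical proofs are in the Appendix.

**2. Preliminaries on fBm and its memory.** Replacing $X_t$ by $\Delta^{-H}X_{\Delta t}$ and $b$ by $\Delta^{1-H}b(\Delta^H\cdot)$, we take $\Delta=1$. Put
$$\alpha=H-\tfrac12,\qquad a=\min(1,2-2H).$$
Let $\mathcal B_L$ be the set of $L$-Lipschitz functions bounded by $L$. It is compact for locally uniform convergence. Constants $c,C>0$ may change from line to line.

Let $W$ be a two-sided Wiener process relative to a filtration $(\mathcal F_t)_{t\in\mathbb R}$. We use the Mandelbrot–Van Ness representation, normalized by $\mathbf EB_1^2=1$:

$$B_t=\kappa\int_{\mathbb R}\big[(t-s)_+^\alpha-(-s)_+^\alpha\big]dW_s.\tag{2}$$

For $t\ge0$ it gives
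$$B_{r+t}-B_r=m^r_t+R^r_t,\qquad R^r_t=\kappa\int_r^{r+t}(r+t-s)^\alpha dW_s.$$
The *memory* $m^r$ is $\mathcal F_r$-measurable, and $R^r$ is independent of $\mathcal F_r$. We write $R=R^0$. The representation is causally invertible (see [5]), so $m^0$ is a function of $(B_s)_{s\le0}$.

The $j$th derivative of $m^0$ at $t>0$ has standard deviation $c_jt^{H-j}$. Define
$$[m]_r=\sup_{t\ge r}\big(|\dot m_t|+t|\ddot m_t|+t^2|m^{(3)}_t|\big).$$
Sobolev's inequality on dyadic intervals shows that $[m^0]_1\in L^2$. By scaling, $[m^0]_r$ has the law of $r^{H-1}[m^0]_1$.

Let $m$ be deterministic, continuous, zero at $0$ and smooth on $(0,\infty)$. The solution with drift $f$ *issued from* $(x,m)$ is defined by

$$X_t=x+\int_0^tf(X_s)\,ds+m_t+R_t.\tag{3}$$

If $\tau$ is a bounded stopping time, then, given $\mathcal F_\tau$, the process $X_{\tau+\cdot}$ is issued from $(X_\tau,\mu^\tau)$, where

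$$\mu^\tau_r=m_{\tau+r}-m_\tau+\kappa\int_0^\tau\big[(\tau+r-s)^\alpha-(\tau-s)^\alpha\big]dW_s.\tag{4}$$

Such integrals are defined pathwise by integration by parts.

For $\ell\in L^2(\mathbb R)$ vanishing near $-\infty$, let $\mathcal I\ell(t)=\kappa\int_{-\infty}^t(t-s)^\alpha\ell(s)ds$. The Cameron–Martin space of $R$ is $\mathcal H=\mathcal IL^2(0,\infty)$, with $\|\mathcal I\ell\|=\|\ell\|_2$. If $h_0=0$ and $u=\dot h\in C^1_c(0,\infty)$ is supported in an interval of length $T$, then

$$\|h\|^2=c\int|\xi|^{2\alpha}|\hat u(\xi)|^2d\xi\le CT^{2-2H}\big(\|u\|_\infty+T\|\dot u\|_\infty\big)^2.\tag{5}$$

For $h\in\mathcal H$, a functional $\Xi$ and a symmetric Borel set $S$, the Cameron–Martin formula gives

$$\begin{gathered}\mathbf E|\Xi(R+h)|\le e^{\|h\|^2/2}\|\Xi(R)\|_{L^2},\qquad |\mathbf E\Xi(R+h)-\mathbf E\Xi(R)|\le\|h\|\,\|\Xi\|_\infty,\\ \mathbf P(R\in h+S)\ge e^{-\|h\|^2/2}\,\mathbf P(R\in S).\end{gathered}\tag{6}$$

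We also use Gaussian concentration, the large deviation principle for Gaussian measures, and the following bound for a seminorm of a centered Gaussian vector (see [10, 11]):

$$\mathbf P(\|Z\|>u)\le4\exp\big(-u^2/(8\mathbf E\|Z\|^2)\big).\tag{7}$$

Finally, fix a smooth nondecreasing $\chi$, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Then $\chi\in\mathcal H$. If $f$ is $L$-Lipschitz, the linear equation for the difference of two solutions of (3) gives

$$e^{-L}\le\frac{X_1(R+y\chi)-X_1(R+y'\chi)}{y-y'}\le e^{L}.\tag{8}$$

**3. The samples determine a bounded drift.** The drift seen from the current position of the solution depends on the past of the noise in an unknown way. We therefore prove identifiability for random drifts.

THEOREM 1. *On each of two filtered spaces, let $(f,g)$ be an $\mathcal F_0$-measurable element of $\mathcal B_L^2$. Let $X$ solve* (1) *with drift $f$ on the first space, and let $X'$ solve* (1) *with drift $g$ on the second. If $(f,g,X_1,X_2,\dots)$ and $(f,g,X'_1,X'_2,\dots)$ have the same law, then $f=g$ almost surely.*

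We need two results, proved in Sections A.1 and A.2. The first expresses the loss of the clock.

LEMMA 1. *Fix $K$ and $L$. For the solution of* (3), *the total variation distance between the laws of $X_{N+\cdot}$ and $X_{N+s+\cdot}$ tends to $0$ as $N\to\infty$. The convergence is uniform in $s\in[0,1]$, $f\in\mathcal B_L$, $x\in\mathbb R$ and $m$ with $[m]_{N/2}\le K$.*

Let $F\in C_c^\infty$ be supported in $(-\rho,\rho)$. For a path $\omega$ and an integer $N$, set $\Gamma_N(\omega)=F'(\omega_k)$, where $k$ is the first integer in $[N,3N]$ with $\omega_k\ge-\rho$. If there is none, set $\Gamma_N(\omega)=0$. Write $\iota(t)=t-2$ and $\|Y\|_*=\max_{0\le j\le2}\sup_{[1,3]}|Y^{(j)}|$.

PROPOSITION 1. *There is a constant $C_F$, depending only on $F,L,H$, with the following property. Given $\delta\in(0,1/100)$, let $v$ be large enough. Given also $K$, let $N$ be large enough. If $f\in\mathcal B_L$, $[m]_{N/2}\le K$ and*
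$$\Big\|\frac{x+m_{N\cdot}}{vN}-\iota\Big\|_*\le\delta,$$
*then the solution issued from $(x,m)$ satisfies*

$$\Big|v^2\,\mathbf E\Gamma_N(X)+\int F'f\Big|\le C_F\delta.\tag{9}$$

PROOF OF THEOREM 1. If $H=1/2$, then, given $\mathcal F_0$, the samples form a Markov chain with a positive continuous transition density $p_f$. Reversibility gives $p_f(x,y)/p_f(y,x)=\exp(2\int_x^yf)$, and the result follows. Assume now that $H\neq1/2$.

*Step* 1: *setup.* Suppose that $f-g$ is not almost surely constant. Then, for some $F\in C_c^\infty$ and $c_0>0$, the event $G=\{\int F'(f-g)\ge c_0\}$ has positive probability. Fix $\delta<1/800$ with $16C_F\delta<c_0$.

Since $\alpha\ne0$, the functions $(-s)^\alpha$ and $\alpha(-s)^{\alpha-1}$ are linearly independent on $(-2,-1)$. Hence there is $\ell_0\in C_c^\infty(-2,-1)$ such that $h_0=\mathcal I\ell_0$ satisfies $h_0(0)=0$ and $h_0'(0)=1$. For large $A_0$, the function $h(t)=A_0h_0((t-2)/A_0)$ satisfies $\|h-\iota\|_*\le\delta$, and $h=\mathcal I\ell$ with $\ell\in C_c^\infty(-\infty,0)$.

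Conditional expectations of $m^0$ given finitely many values of $B$ are linear in those values. By martingale convergence in $C^2[1,3]$, there are thus finitely many dyadic $t_i<0$ and functions $\phi_i\in C^2[1,3]$ with
$$\mathbf E\Big\|m^0-\sum_iB_{t_i}\phi_i\Big\|_*^2\le\frac{\delta^2}{8\|\ell\|_2^2}.$$
Choose an integer $A$ such that $[-A,0]$ contains the $t_i$ and the support of $\ell$. Fix $v$ so large that Proposition 1 applies with $8\delta$, and that $LA(1+\sum\|\phi_i\|_*)\le\delta v$. Let $N\to\infty$ along powers of $2$, and put $n=AN$, $\lambda=vN^{1-H}$ and
$$Y=\frac{X_n+m^n_{N\cdot}}{vN},\qquad \hat Y=\frac{X_n+\sum_i(X_{n+Nt_i}-X_n)\phi_i}{vN}.$$
For large $N$, the function $\hat Y$ depends only on the samples up to time $n$.

*Step* 2: *an observable event which certifies the memory.* The drift contributes at most $\delta$ to $\|Y-\hat Y\|_*$. By scaling and (7), for a suitable $K$ independent of $N$,

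$$\mathbf P\big(\|Y-\hat Y\|_*>2\delta\ \text{ or }\ [m^n]_{N/2}>K\big)\le8e^{-\lambda^2\|\ell\|_2^2}.\tag{10}$$

On the other hand,
$$vN\,Y(t)=\int_0^nf(X_s)ds+m^0_{n+Nt}+\kappa\int_0^n(n+Nt-s)^\alpha dW_s.$$
After division by $vN$, the first term is at most $\delta$ in absolute value. The second is $\mathcal F_0$-measurable and tends to $0$ in probability for $\|\cdot\|_*$. The third is independent of $\mathcal F_0$ and has the law of $\lambda^{-1}\kappa\int_{-A}^0(t-s)^\alpha dW_s$. The last inequality of (6) gives, for large $N$,

$$\mathbf P\big(G,\ \|Y-h\|_*\le3\delta\big)\ge\tfrac14\mathbf P(G)\,e^{-\lambda^2\|\ell\|_2^2/2}.\tag{11}$$

Let $E_N=G\cap\{\|\hat Y-h\|_*\le5\delta\}\in\mathcal F_n$. By (10) and (11), the event in (10) has probability $o(\mathbf P(E_N))$. Thus, with conditional probability tending to one given $E_N$, we have $\|Y-\iota\|_*\le8\delta$ and $[m^n]_{N/2}\le K$.

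*Step* 3: *the difference is constant.* Applying Proposition 1 conditionally on $\mathcal F_n$, we get
$$\Big|\mathbf E\Big[v^2\Gamma_N(X_{n+\cdot})+\int F'f\ \Big|\ E_N\Big]\Big|\le8C_F\delta+o(1).$$
The same holds on the second space, with $X'$ and $g$. Both $E_N$ and $\Gamma_N(X_{n+\cdot})$ are functions of $(f,g)$ and the samples. Subtraction gives $c_0\le16C_F\delta$, a contradiction.

*Step* 4: *the constant is zero.* Write $g-f=\xi$, a bounded random constant. Lemma 1, applied given $\mathcal F_0$, shows that
$$\mathbf E[X_{k+1}-X_k-f(X_k)\mid\mathcal F_0]=\int_0^1\mathbf E[f(X_{k+s})-f(X_k)\mid\mathcal F_0]\,ds+m^0_{k+1}-m^0_k$$
tends to $0$ in $L^1$. The same holds with $X'$ and $g$. Multiplying by $\xi$, taking expectations and subtracting, we obtain $\mathbf E\xi^2=0$. $\square$

**4. Tests and nonparametric consistency.** Let $p_n^b$ be the density of $(X_1,\dots,X_n)$, which exists by Girsanov's theorem [15]. For $x\in\mathbb R^n$, with $x_0=0$, put
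$$d_n(b,b')=\frac1n\sum_{k=0}^{n-1}|b(x_k)-b'(x_k)|.$$
In probability statements, $d_n$ is evaluated at the samples.

THEOREM 2. *For all $L,\varepsilon>0$ there are $c,C>0$ such that, for all $b,b'\in\mathcal B_L$ and $n\ge1$,*
$$\int_{\{d_n(b,b')>\varepsilon\}}p_n^b\wedge p_n^{b'}\,dx\le Ce^{-cn^a}.$$

THEOREM 3. *For each $L$ there are estimators $\hat b_n\in\mathcal B_L$, based on $X_1,\dots,X_n$, such that for every $b\in\mathcal B_L$,*
$$d_n(\hat b_n,b)\to0\quad\text{almost surely on }\{X_n/n\to0\}.$$

REMARK 1. For $H\ge1/2$ the exponent $a$ cannot be improved, even with continuous observation. Indeed, two constant drifts differ by a Gaussian shift whose squared Cameron–Martin norm on $[0,n]$ is of order $n^{2-2H}$. In Theorem 3, equicontinuity gives uniform convergence on every compact interval whose open subintervals are all visited with positive lower frequency.

We construct the tests in a form that will also serve in Section 6. Let $\mathcal S$ be the compact space of *states* $e=(f,g,\sigma)$, where $f,g$ are $L$-Lipschitz, $|f(0)|,|g(0)|\le L$ and $\sigma\in[0,1]$. For a path $w$, let $S_1(e,w)=(y_1,y_2,\dots)$, where
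$$y_t=\int_0^tf(y_s)ds+\sigma w_t.$$
Define $S_2$ in the same way with $g$.

Let $\mathcal T$ be the vector space of bounded, uniformly continuous functions $\Phi(e,y_1,\dots,y_J)$, with $J\ge1$ arbitrary, which are Lipschitz in $y$ uniformly in $e$. For a compact $\mathcal E\subset\mathcal S$, set
$$\Phi_i^*(m)=\sup_{e\in\mathcal E}\mathbf E\,\Phi\big(e,S_i(e,m+R)\big),\qquad U_i(\Phi)=\mathbf E\,\Phi_i^*(m^0).$$
Let $\mathcal K_i$ be the set of laws of $(e,S_i(e,B))$, where $e$ is any $\mathcal F_0$-measurable element of $\mathcal E$ on any filtered space.

LEMMA 2. *Let $\varepsilon>0$.*

(i) *Suppose that $\psi\in C(\mathcal S)$ satisfies $\nu(\psi)\le0$ for all $\nu\in\mathcal K_1\cap\mathcal K_2$. Then some $\Phi\in\mathcal T$ satisfies $U_1(\psi+\Phi)<\varepsilon$ and $U_2(-\Phi)<\varepsilon$.*

(ii) *For $\Psi\in\mathcal T$ and $i=1,2$, there are events $\Omega_n$ with $\mathbf P(\Omega_n^c)\le Ce^{-cn^a}$ such that, for every adapted sequence $e_k\in\mathcal E$,*
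$$\mathbf P\Big(\Omega_n,\ \frac1n\sum_{k=0}^{n-J}\Psi\big(e_k,S_i(e_k,B_{k+\cdot}-B_k)\big)>U_i(\Psi)+\varepsilon\Big)\le Ce^{-cn}.$$
*The constants depend only on $\Psi,\varepsilon,L,H$.*

PROOF. (i) The couplings of an $\mathcal E$-valued variable with $m^0$ form a convex, weakly compact set. Its continuous affine image $\mathcal K_i$ has the same properties. Choosing a nearly optimal $e$ as a function of $m^0$ shows that $U_i(\Phi)=\max_{\mathcal K_i}\nu(\Phi)$.

Sion's minimax theorem [19] allows one to exchange infimum and supremum for a separately continuous, separately affine function on two convex sets, one of which is compact. Hence
$$\inf_{\Phi\in\mathcal T}\big[U_1(\psi+\Phi)+U_2(-\Phi)\big]=\sup_{\nu\in\mathcal K_1,\ \nu'\in\mathcal K_2}\ \inf_{\Phi\in\mathcal T}\big[\nu(\psi)+\nu(\Phi)-\nu'(\Phi)\big].$$
The inner infimum is $-\infty$ unless $\nu=\nu'$, so the right side is at most $0$. Take $\Phi$ for which the sum on the left is below $2\varepsilon$, and add a suitable constant to it.

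(ii) Let $\Psi_k$ denote the $k$th summand. The variables $\Psi_k-\mathbf E[\Psi_k|\mathcal F_k]$ split into $J$ sequences of bounded martingale differences. By Azuma's inequality, their sum exceeds $n\varepsilon/2$ with probability at most $Ce^{-cn}$. Since $\mathbf E[\Psi_k|\mathcal F_k]\le\Psi_i^*(m^k)$, we may take
$$\Omega_n=\Big\{\frac1n\sum_{k=0}^{n-J}\Psi_i^*(m^k)\le U_i(\Psi)+\frac\varepsilon2\Big\}.$$

By Gronwall's lemma, $\Psi_i^*$ is Lipschitz for the uniform norm on $[0,J]$. Adding $\ell\,ds$ to $dW$ changes $m^k$ in that norm by at most $\int\varphi(k-s)|\ell(s)|ds$, where
$$\varphi(u)=\kappa|(J+u)^\alpha-u^\alpha|\,1_{u>0}.$$
We have $\varphi\in L^2$ and $\varphi(u)\le Cu^{\alpha-1}$ for $u\ge1$, while $\varphi=0$ if $\alpha=0$. Therefore $\|\sum_{0\le k<n}\varphi(k-\cdot)\|_2^2\le Cn^{2-a}$. The average defining $\Omega_n$ thus has Lipschitz constant $Cn^{-a/2}$ in Cameron–Martin directions. Its mean is $U_i(\Psi)+O(1/n)$, and Gaussian concentration concludes the proof. $\square$

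PROOF OF THEOREM 2. Take $\mathcal E=\mathcal B_L^2\times\{1\}$ and $\psi(e)=|f(0)-g(0)|$. By Theorem 1, Lemma 2(i) provides a function $\Phi$. Put
$$T_n(b,b')=\frac1n\sum_{k=0}^{n-J}\Phi\big((b(x_k+\cdot),b'(x_k+\cdot),1),\ x_{k+1}-x_k,\dots,x_{k+J}-x_k\big).$$
By Lemma 2(ii), outside events of probability $Ce^{-cn^a}$,

$$(d_n+T_n)(b,b')\le3\varepsilon\ \text{ under }b,\qquad T_n(b,b')\ge-2\varepsilon\ \text{ under }b'.\tag{12}$$

On $\{d_n>5\varepsilon\}$ at least one of these inequalities fails. Since $\varepsilon$ is arbitrary, the theorem follows. $\square$

PROOF OF THEOREM 3. Fix $\varepsilon$. Let $\hat b_n^\varepsilon$ be a measurable minimizer, over $\mathcal B_L$, of the continuous function
$$f\mapsto\sup_{b'\in\mathcal B_L}(d_n+T_n)(f,b').$$

By uniform continuity there is $r$ with the following property. If $\max_{k\le n}|x_k|\le\eta n$, then $d_n$ and $T_n$ change by at most $\varepsilon$ when one argument is replaced by an element of $\mathcal B_L$ within $1/r$ of it on $[-\eta n-r,\eta n+r]$. For this distance, $\mathcal B_L$ has a $1/r$-net with at most $\exp(C_r(1+\eta n))$ elements.

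The events $\Omega_n$ of Lemma 2 do not depend on the sequence $e_k$. If $\eta=\eta(\varepsilon)$ is small, we can therefore sum the bound $Ce^{-cn}$ over the net. On $\{\max_{k\le n}|X_k|\le\eta n\}$, outside an event of probability $Ce^{-cn^a}$ under $b$, we obtain
$$(d_n+T_n)(b,b')\le5\varepsilon,\qquad T_n(b',b)\ge-3\varepsilon\qquad\text{for all }b'\in\mathcal B_L.$$
The first inequality and minimality give $(d_n+T_n)(\hat b_n^\varepsilon,b)\le5\varepsilon$. The second then gives $d_n(\hat b_n^\varepsilon,b)\le8\varepsilon$.

Let $i_n\to\infty$ so slowly that the exceptional probabilities for $\varepsilon=1/i$ are summable over $n$ and $i\le i_n$. Set $\hat b_n=\hat b_n^{1/i}$, where $i\le i_n$ is the largest integer with $\max_{k\le n}|X_k|\le\eta(1/i)n$. If there is none, set $\hat b_n=0$. On $\{X_n/n\to0\}$ this integer tends to infinity, and the Borel–Cantelli lemma applies. $\square$

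**5. The maximum likelihood estimator.** Let $b=(b_1,\dots,b_q)$ now be a known vector of Lipschitz functions. The drift is $\theta\cdot b$, with $\theta$ in a compact set $\Theta\subset\mathbb R^q$. We write $\mathbf P_\vartheta$ and $p_n^\vartheta$ for the law of the path and the density of the samples under the parameter $\vartheta$.

We recall the Girsanov theorem of [15] and [20], Proposition 1. Let $K_H$ be the Volterra operator which represents $B$ on $[0,\infty)$ in terms of a Wiener process $\bar W$. Put $Q=K_H^{-1}\int_0^\cdot b(X_s)ds$. Under $\mathbf P_\vartheta$, the process $Z=\bar W+\int_0^\cdot\vartheta\cdot Q\,ds$ is a functional of $X$ which does not involve $\vartheta$. On $[0,n]$,
$$L_\vartheta=\frac{d\mathbf P_\vartheta}{d\mathbf P_0}=\exp\Big(\int_0^n\vartheta\cdot Q\,dZ-\frac12\int_0^n(\vartheta\cdot Q)^2ds\Big).$$
The score is $M_n=\int_0^nQ\,d\bar W$. Fix $\beta\in(\max(\alpha,0),H)$, and let $\|\cdot\|_{\beta,I}$ be the Hölder seminorm on $I$. The explicit formulas (15) and (16) of [20] for $Q$ give

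$$\int_0^t|Q_s|^2ds\le Cn^C\big(1+\|X\|_{\beta,[0,t]}\big)^2,\qquad t\le n.\tag{13}$$

By the Burkholder–Davis–Gundy and Gronwall inequalities, each moment of $M_n$ is at most $Ce^{Cn}$, locally uniformly in $\vartheta$. If $b$ is bounded, each moment is at most $Cn^C$.

The derivatives of $L_\vartheta$ are products of $L_\vartheta$ with polynomials in $M_n$ and $\langle M\rangle_n$. By Sobolev's inequality, the supremum of $L_\vartheta+|\nabla L_\vartheta|$ over a cube is therefore $\mathbf P_0$-integrable. It follows that
$$p_n^\vartheta=p_n^0\,\mathbf E_0[L_\vartheta\mid X_1,\dots,X_n]$$
has a positive version which is $C^1$ in $\vartheta$, with $\nabla\log p_n^\vartheta=\mathbf E_\vartheta[M_n\mid X_1,\dots,X_n]$. The *exact MLE* $\hat\theta_n$ is any measurable maximizer over $\Theta$ of this version, evaluated at the samples.

We use the following nondegeneracy condition:

(N) For some $r>0$, $\ \inf_{x\in\mathbb R}\ \inf_{|u|=1}\int_x^{x+r}|u\cdot b(y)|\,dy>0$.

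THEOREM 4. *Let $b$ be bounded and Lipschitz. For every $\theta\in\Theta$, we have $d_n(\hat\theta_n\cdot b,\theta\cdot b)\to0$ almost surely. In particular, $\hat\theta_n\to\theta$ almost surely on the event*
$$\liminf_n\ \lambda_{\min}\Big(\frac1n\sum_{k<n}b(X_k)b(X_k)^\top\Big)>0.$$
*Under* (N), *this event has probability one.*

REMARK 2. For $q=1$, condition (N) holds if $b$ is nonzero and periodic or almost periodic, or if $\liminf_{|x|\to\infty}|b(x)|>0$. It also holds for $\sum_j\pm\varphi(x-j)$ with arbitrary signs, where $\varphi\ne0$ is supported in $[0,1]$.

LEMMA 3. *Let $b$ be Lipschitz, $\Theta'$ a closed cube and $D\subset\mathbb R^n$ a Borel set, identified with the event that the samples lie in it. Let $\zeta(\vartheta,x)\in[0,1]$ be Lipschitz in $\vartheta$, uniformly in $x$ and $n$. Then*
$$\mathbf P_\theta\big(D,\ \hat\theta_n\in\Theta',\ \zeta(\hat\theta_n)=1\big)^2\le C\sup_{\vartheta\in\Theta'}\Big\{\big(1+\mathbf E_\vartheta[|M_n|^{4q}1_D]\big)\int_{D\cap\{\zeta(\vartheta)>0\}}p_n^\vartheta\wedge p_n^\theta\,dx\Big\}.$$

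PROOF. Put $u=\zeta\,(p_n^\vartheta\wedge p_n^\theta)^{1/(2q)}$. On the event considered, $p_n^\theta\le\sup_{\Theta'}u^{2q}$. Morrey's inequality gives
$$\sup_{\Theta'}u^{2q}\le C\int_{\Theta'}\big(u^{2q}+|\nabla u|^{2q}\big)d\vartheta\le C\int_{\Theta'}1_{\zeta>0}\,(p_n^\vartheta\wedge p_n^\theta)\big(1+|\nabla\log p_n^\vartheta|^{2q}\big)d\vartheta.$$
Integrate over $D$, and apply the Cauchy–Schwarz and conditional Jensen inequalities. $\square$

PROOF OF THEOREM 4. Apply Lemma 3 with $\Theta'\supset\Theta$, $D=\mathbb R^n$ and
$$\zeta=1\wedge\big(d_n(\vartheta\cdot b,\theta\cdot b)/\varepsilon-1\big)_+.$$
Theorem 2 gives $\mathbf P_\theta(d_n(\hat\theta_n\cdot b,\theta\cdot b)\ge2\varepsilon)\le Cn^Ce^{-cn^a}$, which is summable. The second assertion follows from $\|b\|_\infty\,d_n(\vartheta\cdot b,\theta\cdot b)\ge\lambda_{\min}|\vartheta-\theta|$.

Assume (N), and let $|u|=1$. By (8), the solution issued from any $(x,m)$ satisfies
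$$\int_0^{re^L}|u\cdot b(X_1(R+y\chi))|\,dy\ge c.$$
The first inequality of (6) then gives $\mathbf E|u\cdot b(X_1)|^2\ge c$, uniformly in $x,m,u$. Thus $\mathbf E[b(X_{k+1})b(X_{k+1})^\top|\mathcal F_k]\ge cI$. The strong law for bounded martingale differences finishes the proof. $\square$

**6. The case of linear growth.** Here $q=1$. The fixed-step estimator (47) of [20] is
$$\bar\theta_n=\frac{\sum_{k\le n}Q_k(Z_{k+1}-Z_k)}{\sum_{k\le n}Q_k^2}.$$

PROPOSITION 2. *If $H<1/2$, $b(x)=x$ and $\theta>0$, then $\bar\theta_n\to e^\theta-1$ almost surely.*

PROOF. We have $e^{-\theta t}X_t\to\theta\int_0^\infty e^{-\theta s}B_sds$, a nondegenerate Gaussian variable. Also
$$Q_t=c\int_0^t(s/t)^{-\alpha}(t-s)^{-\alpha-1}X_s\,ds.$$
By dominated convergence, $e^{-\theta t}Q_t$ has a finite nonzero limit. Hence
$$Z_{k+1}-Z_k=\theta\int_k^{k+1}Q_sds+O(\sqrt{\log k})=(e^\theta-1+o(1))\,Q_k,$$
and the result follows. $\square$

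REMARK 3. This drift satisfies conditions (C) and (C′) of [20], since under $\mathbf P_0$ the variable $Q_t/\sqrt t$ has a fixed nondegenerate Gaussian law. The proof of Theorem 4 in [20] transfers almost sure limits between $\mathbf P_\theta$ and $\mathbf P_0$. These measures are equivalent on bounded time intervals, but not on $[0,\infty)$.

The conclusion sought in [20] does hold for the exact MLE. Consider the condition

(L) $b$ is Lipschitz and $\liminf_{|x|\to\infty}|b(x)/x|>0$.

It is satisfied when $|b'|$ is bounded above and below with $b$ monotone, and when $b$ is Lipschitz with $|b(x)/x|\to c>0$ as $|x|\to\infty$. These are the two classes considered in [20].

THEOREM 5. *Under* (L), *for every compact $\Theta\subset\mathbb R$ and every $\theta\in\Theta$, we have $\hat\theta_n\to\theta$ almost surely.*

Put $\omega_k=\sup_{t\in[0,1]}|B_{k+t}-B_k|$. Locally uniformly in the true parameter $\vartheta$,

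$$\Big|\int_{X_k}^{X_{k+1}}\frac{dx}{b(x)}-\vartheta\Big|\le\frac{C\omega_k}{|X_k|}\qquad\text{if }|X_k|\ge C(1+\omega_k).\tag{14}$$

Indeed, the noiseless solution $z$ started from such an $X_k$ satisfies $|z_t|\ge c|X_k|$ on $[0,1]$ and $\int_{X_k}^{z_1}dx/b=\vartheta$. Gronwall's lemma gives $|X_{k+1}-z_1|\le C\omega_k$.

The next lemma replaces Theorem 1. It is proved in Section A.3.

LEMMA 4. *Assume* (L). *Let $X,X'$ be solutions with drifts $\theta b$ and $\vartheta b$, each driven by an fBm from an $\mathcal F_0$-measurable initial value. If $(X_k)_{k\ge0}$ and $(X'_k)_{k\ge0}$ have the same law, then $\theta=\vartheta$.*

PROOF OF THEOREM 5. Let $\Theta'$ be a compact interval not containing $\theta$. It suffices to show that $\sum_n\mathbf P_\theta(\hat\theta_n\in\Theta')<\infty$.

*Step* 1: *tests.* Put $\sigma_x=1/(1+|x|)$ and $b_x(y)=\sigma_xb(x+y/\sigma_x)$. For $\vartheta\in\Theta'$, let $\mathcal E_\vartheta$ be the closure of the set of states
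$$e_\vartheta(x)=(\theta b_x,\vartheta b_x,\sigma_x),\qquad x\in\mathbb R.$$
It lies in $\mathcal S$ if $L$ is large. With $e_k=e_\vartheta(X_k)$, the observable sequence $(\sigma_{X_k}(X_{k+j}-X_k))_{j\ge1}$ equals $S_1(e_k,B_{k+\cdot}-B_k)$ under $\theta$. Under $\vartheta$, the same holds with $S_2$.

We claim that $\mathcal K_1\cap\mathcal K_2$ is empty. A state of $\mathcal E_\vartheta$ with $\sigma=0$ has the form $(\theta f,\vartheta f,0)$ with $f(0)\ne0$. At such a state, $\int_0^{y_1}dy/f$ equals $\theta$ for $S_1$ and $\vartheta$ for $S_2$. A common law would thus be carried by $\{\sigma>0\}$. There $e=e_\vartheta(x)$, where $x$ can be chosen as a measurable function of $e$. Undoing the rescaling contradicts Lemma 4.

Lemma 2(i), with $\psi=1$, now gives $\Phi$ with $U_1(\Phi)<-7/8$ and $U_2(-\Phi)<1/8$. The set $\mathcal E_\vartheta$ is continuous in $\vartheta$ for the Hausdorff distance. By dominated convergence, these strict inequalities therefore persist for nearby values of $\vartheta$. Compare the empirical average of $\Phi$ with $-1/2$, use Lemma 2(ii), and cover $\Theta'$ by finitely many neighborhoods. This gives

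$$\sup_{\vartheta\in\Theta'}\int p_n^\vartheta\wedge p_n^\theta\,dx\le Ce^{-cn^a}.\tag{15}$$

*Step* 2: *conclusion.* Let $D=\{\max_{k<n}|x_k|\le n^2\}$, and let $\tau$ be the first integer with $|X_\tau|>n^2$. On $D$ we have $M_n=M_{n\wedge\tau}$. By (13) and Gronwall's lemma on unit intervals, the moments of $M_{n\wedge\tau}$ grow polynomially. Lemma 3 with $\zeta=1$, together with (15), gives
$$\mathbf P_\theta(D,\ \hat\theta_n\in\Theta')\le Cn^Ce^{-cn^a}.$$

On $D^c$, apply (14) at $k=\tau$. The integral there decides correctly between $\theta$ and $\Theta'$ unless $\max_{k<n}\omega_k\ge cn^2$. Hence $\int_{D^c}p_n^\vartheta\wedge p_n^\theta\le Ce^{-cn^4}$. Lemma 3 gives $\mathbf P_\theta(D^c,\ \hat\theta_n\in\Theta')\le Ce^{Cn-cn^4}$. Both bounds are summable. $\square$

## APPENDIX

**A.1. Proof of Lemma 1.**

*Step* 1: *a compact set of shifts.* Call $(x,\mu)$ and $(\tilde x,\tilde\mu)$ *$K'$-close* if $|x-\tilde x|\le K'$ and the product $h=\chi\cdot(\mu-\tilde\mu)$ satisfies
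$$|\dot h_r|+r|\ddot h_r|\le K'r^{H/2-1},\qquad r>0.$$
Cut $\dot h$ with a smooth dyadic partition of unity. By (5), the piece at scale $2^j$ has norm at most $CK'2^{-jH/2}$. Each piece has fixed support and is bounded in $C^1$, so it ranges over a relatively compact set for that norm. These $h$ therefore form a relatively compact subset of $\mathcal H$. In particular, $\|\mathcal I^{-1}h\|_{L^2(T,\infty)}\to0$ uniformly as $T\to\infty$.

*Step* 2: *comparison of close initial conditions.* Let $X,\tilde X$ be issued from two $K'$-close pairs. Let $\Xi(R)$ and $\tilde\Xi(R)$ be the values at $X$ and $\tilde X$ of one functional, bounded by $1$, of the path after time $1$. For $T\ge1$, denote by $\Xi_T,\tilde\Xi_T$ their conditional expectations given $\mathcal F_T$. We claim that

$$|\mathbf E\Xi-\mathbf E\tilde\Xi|\le\eta(T)+C\big(\operatorname{Var}^{1/2}\Xi_T+\operatorname{Var}^{1/2}\tilde\Xi_T\big),\tag{16}$$

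where $\eta(T)\to0$, and where $\eta$ and $C$ depend only on $K',L,H$.

By (8), for $y\in[0,1]$ there is a unique $\mathcal F_1$-measurable $z(y)$ such that
$$\tilde X_1(R+h+z(y)\chi)=X_1(R+y\chi).$$
The map $z$ has difference quotients in $[e^{-2L},e^{2L}]$, and $|z|\le K'+2L+1$. After time $1$ the two forcing terms have the same increments. Hence $\Xi(R+y\chi)=\tilde\Xi(R+h+z(y)\chi)$.

Take conditional expectations given $\mathcal F_T$. By Step 1 and the second inequality of (6), removing the shifts of $W$ after time $T$ costs a uniformly small amount. Thus
$$|\Xi_T(R+y\chi)-\tilde\Xi_T(R+h+z(y)\chi)|\le\eta(T).$$
Integrating in $y$ and changing variables, we obtain
$$|\mathbf E\Xi-\mathbf E\tilde\Xi|\le\eta(T)+\int_0^1|\Xi_T(R+y\chi)-\mathbf E\Xi|\,dy+e^{2L}\!\int_{|z|\le K'+2L+1}\!|\tilde\Xi_T(R+h+z\chi)-\mathbf E\tilde\Xi|\,dz.$$
The shifts are now deterministic. Taking expectations and using the first inequality of (6) proves (16).

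*Step* 3: *nearby times give close pairs.* Let $\varepsilon>0$. We claim that there is $K'$ such that, for all $t\ge N/2$ and $s\in[0,1]$, the pairs $(X_t,\mu^t)$ and $(X_{t+s},\mu^{t+s})$ are $K'$-close with probability at least $1-\varepsilon$.

The variables $X_t-X_{t+s}$ and $\mu_1^t-\mu_1^{t+s}$ are bounded in $L^2$. For $r\ge1/2$, the deterministic part of $\mu_r^t-\mu_r^{t+s}$ has $j$th derivative at most $Kr^{-j}$, for $j=1,2$. By (4), the $j$th derivative of its Gaussian part has standard deviation at most $Cr^{\alpha-j}$, for $j=1,2,3$. Since $\alpha<H/2$, Sobolev's inequality on dyadic intervals proves the claim.

*Step* 4: *conclusion.* Let $\Lambda$ be a functional bounded by $1$, and consider the martingales
$$G_t=\mathbf E[\Lambda(X_{N+\cdot})\mid\mathcal F_t],\qquad\tilde G_t=\mathbf E[\Lambda(X_{N+s+\cdot})\mid\mathcal F_{t+s}].$$
Their increments are orthogonal. If $N\ge4T$, there is thus $t\in[N/2,N-T]$ with
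$$\mathbf E(G_{t+T}-G_t)^2+\mathbf E(\tilde G_{t+T}-\tilde G_t)^2\le CT/N.$$
On the event of Step 3, apply (16) to the two pairs and to the functional $\omega\mapsto\Lambda(\omega_{N-t+\cdot})$. This gives
$$\mathbf E|G_t-\tilde G_t|\le2\varepsilon+\eta(T)+C\sqrt{T/N}.$$
Let $N\to\infty$, then $T\to\infty$, then $\varepsilon\to0$. $\square$

**A.2. Proof of Proposition 1.**

*Step* 1: *a formula of Itô type.* Let $X$ solve (3) with $f\in C^1\cap\mathcal B_L$. For $t\in[1/2,3/2]$,

$$\frac d{dt}\mathbf EF(X_t)=\mathbf E\big[F'(X_t)(\dot m_t+f(X_t))+F''(X_t)D_t\big],\tag{17}$$

where
$$D_t=\frac{\kappa^2}2t^{2\alpha}+\int_0^tf'(X_r)\,e^{\int_r^tf'(X_u)du}\,k_t(r)\,dr,\qquad k_t(r)=\kappa^2\alpha\int_0^ru^\alpha(t-r+u)^{\alpha-1}du.$$

To see this, replace $R$ by $R^{(\varepsilon)}_t=\kappa\int_0^t(t-s+\varepsilon)^\alpha dW_s$, with $0<\varepsilon\le1$. This is a semimartingale with differential $\kappa\varepsilon^\alpha dW_t+\xi_tdt$, where $\xi_t=\kappa\alpha\int_0^t(t-s+\varepsilon)^{\alpha-1}dW_s$. Apply Itô's formula. Gaussian integration by parts gives
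$$\mathbf E[F'(X_t)\xi_t]=\mathbf E\Big[F''(X_t)\Big(k_t^\varepsilon(t)+\int_0^tf'(X_r)e^{\int_r^tf'(X_u)du}k_t^\varepsilon(r)\,dr\Big)\Big],$$
with
$$k^\varepsilon_t(r)=\mathbf E[R_r^{(\varepsilon)}\xi_t]=\kappa^2\alpha\int_\varepsilon^{r+\varepsilon}u^\alpha(t-r+u)^{\alpha-1}du.$$
Now $k_t^\varepsilon(t)+\frac12\kappa^2\varepsilon^{2\alpha}=\frac12\kappa^2(t+\varepsilon)^{2\alpha}$, and $|k_t^\varepsilon(r)|\le C(1+(t-r)^{2\alpha})$ with $2\alpha>-1$. Letting $\varepsilon\to0$ in the integrated formula proves (17).

The same bound shows that $t\mapsto k_t1_{[0,t]}$ is continuous in $L^1$. Hence $D$ has, on $[1/2,3/2]$, a deterministic bound and modulus of continuity depending only on $L$ and $H$.

*Step* 2: *one fast crossing.* In this step only, let $X$ be issued from $(-v,m)$, where

$$\sup_{[0,3]}|m_t-vt|\le4\delta v,\qquad\sup_{[1/2,3/2]}\max(|\dot m_t-v|,|\ddot m_t|)\le4\delta v.\tag{18}$$

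We claim that, as $v\to\infty$, uniformly in $m$ and $f$,

$$\Big|v^2\,\mathbf E\int_{1/2}^{3/2}F'(X_t)\,dt+\int F'f\Big|\le C\delta+o(1).\tag{19}$$

By approximation we may take $f\in C^1$. Let $t_*\in[0.9,1.1]$ solve $m_{t_*}=v$, and put $V=\dot m_{t_*}$ and $\Lambda=1+\|R\|_{H/2,[0,3]}$. If $t\in[1/2,3/2]$ and $|X_t|\le\rho$, then $|t-t_*|\le C\Lambda/v$. Moreover, $X_{t_*+r/V}-X_{t_*}\to r$ uniformly when $r$ and $\Lambda$ are bounded. Changing variables and using dominated convergence, we get
$$V\,\mathbf E\int_{1/2}^{3/2}(F'f)(X_t)dt=\int F'f+o(1),$$
$$V\,\mathbf E\int_{1/2}^{3/2}F''(X_t)D_t\,dt=\mathbf ED_{t_*}\int F''+o(1)=o(1).$$
By (18), we also have
$$V\,\mathbf E\int_{1/2}^{3/2}|F'(X_t)|\,|\dot m_t-V|\,dt\le C\delta\,\mathbf E\Lambda^2.$$
Finally, $\mathbf E|F(X_t)|\le Ce^{-cv^2}$ at $t=1/2$ and $t=3/2$. Integrate (17) and multiply by $V$. Since $|V-v|\le4\delta v$, this yields (19).

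*Step* 3: *pathwise bounds on the noise.* Return to the setting of the proposition. Only $W$ on $[0,\infty)$ is involved, and we extend it by zero to negative times. Fix
$$|\alpha|<\beta<\tfrac12<\gamma<1-\alpha.$$
Call a scale $j\in\{1,2,4,\dots\}$ *rough at* $t$ if $j^\beta\|W\|_{\beta,[t-j,t]}>\sqrt v\,j^\gamma$.

Suppose that no scale at least $j$ is rough at $t$. For $u\in[t-j/2,t+3j]$, split $\int_{-\infty}^{u\wedge t}(u-s)^\alpha dW_s$ at the points $t-j,t-2j,t-4j,\dots$, and integrate by parts. The most recent piece is at most $C\sqrt v\,j^{\alpha+\gamma}$. The piece over $[t-2j',t-j']$ has $k$th derivative in $u$ at most $C\sqrt v\,(j')^{\alpha+\gamma-k}$. For $k=1,2$ these bounds are summable over dyadic $j'$. Consequently:

(a) $|R_t-R_u|\le C\sqrt v\,j$ for $u\in[t-j/2,t]$;

(b) if $j=1$, the stochastic part of $\mu^t$ in (4) is at most $C\sqrt v$ on $[0,3]$, and so are its first two derivatives on $[1/2,3/2]$.

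*Step* 4: *the memory just before the crossing.* With probability tending to one as $N\to\infty$, we have $\sup_{[0,3N]}|R|\le N$, and no scale $j>\sqrt N$ is rough at any $t\le3N$. This follows from (7) and a union bound over scales and time blocks. We work on this event. For large $v$ it implies
$$|X_t-v(t-2N)|\le vN/10,\qquad t\in[N,3N].$$
Let $\tau(y)=\inf\{t\ge N:X_t\ge-y\}\wedge3N$ and $\tau=\tau(v)$. Then $\tau\in[3N/2,5N/2]$ and $X_\tau=-v$.

Suppose that some scale is rough at $\tau$, and let $j\le\sqrt N$ be the largest. Recall that $|\dot m-v|\le\delta v$ on $[N,3N]$. By (a), for large $v$,
$$|X_{\tau-r}+v+vr|\le(\delta v+L+C\sqrt v)\,r\le vr/2,\qquad2j\le r\le\tau-N.$$
The stopping time $\tau_j=\tau(v+4vj)$ therefore lies in $[\tau-8j,\tau-2j]$. It follows that
$$j^\beta\|W\|_{\beta,[\tau_j,\tau_j+8j]}>\sqrt v\,j^\gamma.$$
For each fixed $j$, the strong Markov property and (7) bound the probability of this inequality by $4\exp(-cvj^{2\gamma-1})$. The sum over $j$ is at most $Ce^{-cv}$.

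Let $E\in\mathcal F_\tau$ be the event that $\tau\in[3N/2,5N/2]$ and no scale is rough at $\tau$. We have shown that $\mathbf P(E^c)\le Ce^{-cv}+o(1)$ as $N\to\infty$. On $E$, property (b) shows that $\mu^\tau$ satisfies (18), provided $v$ is large.

*Step* 5: *conclusion.* On $E$, outside an event of probability $Ce^{-cv^2}$, we have $|X_{\tau+t}-v(t-1)|\le v/4$ for $t\in[0,3]$. If $v>8\rho$, then $X<-\rho$ on $[N,\tau+1/2]$ and $X>\rho$ on $[\tau+3/2,\tau+3]$. Each grid $s+\mathbb Z$ has exactly one point in $[\tau+1/2,\tau+3/2)$. Hence
$$\int_0^1\Gamma_N(X_{s+\cdot})\,ds=\int_{1/2}^{3/2}F'(X_{\tau+t})\,dt.$$
Both sides are always bounded by $\|F'\|_\infty$. By Lemma 1, the expectation of the left side differs from $\mathbf E\Gamma_N(X)$ by $o(1)$ as $N\to\infty$. To the right side we apply (19) given $\mathcal F_\tau$. Taking first $v$ large and then $N$ large proves (9). $\square$

**A.3. Proof of Lemma 4.** Suppose that the laws agree and that $\theta\ne\vartheta$. Under (L), $b$ has a constant sign near each end of the line.

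*Step* 1: *an outward drift.* Suppose that one of the two drifts points outward at one end, say $\theta b(x)\ge cx$ for large $x$. Choose $K$ so that the event
$$\{B_{1+t}-B_1\ge-K(1+t)\text{ for all }t\ge0\}$$
has positive probability. It is unchanged by adding a multiple of $\chi$ to $R$. By (8) and the Cameron–Martin theorem, its intersection with $\{X_1\ge y\}$ has positive probability for every $y$.

On this intersection, $z_t=X_{1+t}-(B_{1+t}-B_1)-K(1+t)$ satisfies $z_t\le X_{1+t}$, and $\dot z\ge cz-K$ as long as $z$ is large. For large $y$, $X$ thus grows exponentially. Since $\omega_k=O(\sqrt{\log k})$, (14) shows that the event
$$\Big\{X_k\ge k\text{ eventually},\ \int_{X_k}^{X_{k+1}}\frac{dx}{b(x)}\to\theta\Big\}$$
has positive probability. By (14) again, the same event has probability zero for $X'$, a contradiction.

*Step* 2: *inward drifts.* After a change of sign, we may now assume that $xb(x)\le-cx^2$ for large $|x|$ and that $\theta>\vartheta\ge0$. For a path $w$, put
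$$\Sigma_t(w)=\sum_{j\ge0}e^{-cj}\operatorname{osc}(w;[t-j-1,t-j]).$$
Gronwall's lemma on successive unit intervals shows that any solution of $dz=\theta b(z)dt+dw$ satisfies, for integers $s<t$,

$$|z_t|\le C_0\big(1+e^{-c(t-s)}|z_s|+\Sigma_t(w)\big).\tag{20}$$

Thus $(X_k)$ is tight, which excludes $\vartheta=0$.

Choose $\lambda_i\to\infty$ such that $b(\lambda_i\cdot)/\lambda_i\to f$ locally uniformly. Then $f(0)=0$ and $xf(x)\le-cx^2$ everywhere. So (20) holds for the drift $\theta f$ without the term $1$. Define
$$\mathcal V(\theta)=\inf\Big\{\tfrac12\|\ell\|_2^2:\ T>0,\ \ell\in L^2(0,T),\ z=\theta\int_0^\cdot f(z_s)ds+\mathcal I\ell,\ z_T\ge1\Big\}.$$
Delaying $\ell$, we may restrict to integer $T$. Adding a small multiple of a translate of $\chi$, we may require $z_T>1$. The infimum is finite by (8) and positive by (20). A change of time gives $\mathcal V(\theta)=\theta^{2H}\mathcal V(1)$. We will show, for every $\theta>0$, that

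$$\lambda_i^{-2}\log\pi(\lambda_i)\to-\mathcal V(\theta),\qquad\text{where }\pi(\lambda)=\limsup_k\mathbf P(X_k\ge\lambda).\tag{21}$$

Applied to both parameters, this gives $\theta=\vartheta$, the desired contradiction.

*Step* 3: *the lower bound in* (21). Take an integer $T$ and $\ell$ with $z_T>1$. Choose $K$ so that, for all $k\ge T$, each of the events
$$\Big\{|X_{k-T}|+\sup_{[0,T]}|m^{k-T}|\le K\Big\},\qquad\Big\{\sup_{[0,T]}|R|\le K\Big\}$$
has probability at least $1/2$. Suppose that the first occurs and that $R^{k-T}$ stays within $K$ of $\lambda_i\mathcal I\ell$ on $[0,T]$. Then $X_k\ge\lambda_i$ for large $i$, uniformly in $k$. By (6), $\pi(\lambda_i)\ge\frac14\exp(-\lambda_i^2\|\ell\|_2^2/2)$.

*Step* 4: *the upper bound in* (21). Let $u=-\limsup_i\lambda_i^{-2}\log\pi(\lambda_i)$, which is finite by Step 3. Consider the Banach space of continuous paths on $(-\infty,0]$ with $w_t=o(|t|)$ at $-\infty$, normed by $\sup|w_t|/(1+|t|)$. For an integer $T\ge1$, let $\Xi_T(w)$ be the value at $0$ of the solution of
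$$dz=\theta f(z)dt+dw,\qquad z_{-T}=C_0\Sigma_{-T}(w).$$
Define $\Xi_{T,i}$ likewise, with drift $\theta b(\lambda_i\cdot)/\lambda_i$ and initial value $C_0(2/\lambda_i+\Sigma_{-T}(w))$. By (20), comparison of solutions and stationarity of increments, for every $T_0$,
$$\pi(\lambda_i)\le\mathbf P\Big(\min_{T\le T_0}\Xi_{T,i}(B/\lambda_i)\ge1\Big).$$

The maps $\Xi_{T,i}$ converge to the continuous maps $\Xi_T$, uniformly on bounded sets. Let $w^\ell$ denote (2) with $\ell\,ds$ in place of $dW$. The Gaussian large deviation upper bound and the compactness of Cameron–Martin balls provide a single $\ell\in L^2(-\infty,0)$ with
$$\tfrac12\|\ell\|_2^2\le u,\qquad\Xi_T(w^\ell)\ge1\quad\text{for all }T.$$

Fix $\varepsilon>0$, and choose $T$ with $\|\ell1_{(-\infty,-T)}\|_2\le\varepsilon$. Then $\Sigma_{-T}(w^\ell)\le C\varepsilon$. For an integer $T'>T+1$, drive the equation with drift $\theta f$ by $\mathcal I(\ell1_{(-T',0)})$, starting from $0$ at time $-T'$. By (20), $|z_{-T}|\le C\varepsilon$. By (8), adding $C\varepsilon\chi(\cdot+T+1)$ to the forcing ensures that
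$$z_{-T}\ge C_0\Sigma_{-T}(w^\ell)+\varepsilon.$$
As $T'\to\infty$, the increments of this forcing on $[-T,0]$ converge uniformly to those of $w^\ell$. The flow is strictly increasing, so $z_0\ge1$ for large $T'$. Therefore $\sqrt{2\mathcal V(\theta)}\le\sqrt{2u}+C\varepsilon$. Letting $\varepsilon\to0$ proves (21). $\square$
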